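# The effective number of decisions in risk estimation by two-stage simulation optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Simulation; Two-stage simulation optimization; Risk measure; Computing budget allocation; Minimax rate

## Abstract

We study the cost of estimating the probability that the best of $k$ decisions exceeds a threshold in a random scenario. Scenarios are drawn independently, share one list of decisions, and are observed only through independent replications with variance at most $\sigma^2$. We introduce an effective number of decisions $\kappa$, defined by a convex program, which can remain bounded as $k$ grows. Suppose that the optimal value, whenever it exceeds the threshold, does so by at least a known $\delta\le\sigma$. Over instances with $\kappa\le K$, where $1\le K\le k$, the minimax expected number of replications for a small root mean squared error $\varepsilon$ is, up to absolute constants,

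$$\frac{\sigma^2}{\delta^2}\,\min\Big\{\frac{k}{\varepsilon^{2}},\ \frac{K}{\varepsilon^{2}}+\frac{kK^{1/3}}{\varepsilon^{4/3}}\Big\}.$$

One procedure attains this rate without knowing $K$. After a pilot phase, it examines at most three decisions per scenario on average. Procedures that do not match decisions across scenarios, including OCBA-2S, need order $k/\varepsilon^2$ in the worst case even when $\kappa\le1$. We also prove an upper bound, with additional logarithmic terms, when a density condition near the threshold replaces the gap $\delta$.

## 1. Introduction

Many systems are reconfigured after uncertain conditions become known. A hospital that adds beds, for instance, can divide them among its units once it has seen the mix of arriving patients. To assess the expansion, it needs the probability that some division will meet a service target. If $Y(x;\omega)$ is the mean performance of decision $x$ under scenario $\omega$, this probability has the form

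$$P^*=P\Big\{\max_{1\le j\le k}Y(x_j;\omega)>\alpha_0\Big\},\tag{1}$$

and every value $Y(x_j;\omega)$ must itself be estimated by simulation.

Wang, Xu, Hu, & Chen (2023) studied (1) with this application in view. They proposed the sequential rule OCBA-2S for a finite set of scenarios and proved its consistency. Their main observation was that one need not find the best decision, since it suffices to learn on which side of $\alpha_0$ the optimal value lies. They left open how to divide a budget between scenarios and decisions when the scenario space is infinite. That is the question we address. The obstacle is that all $k$ decisions must be examined to confirm that a scenario stays below the threshold. Classifying the $\varepsilon^{-2}$ scenarios needed for accuracy $\varepsilon$ therefore costs order $k\varepsilon^{-2}$.

Related allocation rules were given by Liu et al. (2019) for a single threshold problem and by Wang, Xu, & Hu (2021) for (1). Ranking and selection with covariates (Gao, Du, & Chen, 2019; Shen, Hong, & Zhang, 2021) also has two stages, but its aim is to select a decision for each scenario.

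The case $k=1$ is nested simulation. Under regularity conditions, the cost of accuracy $\varepsilon$ has been reduced from order $\varepsilon^{-3}$ (Gordy & Juneja, 2010) to about $\varepsilon^{-5/2}$ (Broadie, Du, & Moallemi, 2011) and then to $\varepsilon^{-2}\log^2(1/\varepsilon)$ (Giles & Haji-Ali, 2019). Lee & Valiant (2021) found the optimal adaptive cost for coins whose biases are separated from a threshold, which is the closest precedent for our results. Nguyen (2027) gives recent adaptive bounds for other functionals of one conditional mean. None of these problems involves a search among decisions.

The event in (1) is a union of $k$ events. Karp, Luby, & Madras (1989) estimate the measure of a union by using a waiting time in place of the reciprocal of a coverage count. Their cost of order $k/\varepsilon^2$ for relative error is optimal in the worst case (Bringmann et al., 2024). Their model provides the probability of each event, samples conditional on each event, and exact membership tests. We have none of these, but we use their waiting-time idea.

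Our main contribution is to determine the cost of (1) in terms of the effective number of decisions $\kappa$, in the sampling model of Section 2.

* With a gap $\delta$ above the threshold, we obtain the minimax rate displayed in the abstract (Theorems 4.5 and 5.5). The term of order $\varepsilon^{-4/3}$ is the unavoidable cost of learning which decisions matter.
* For normal outputs with means $\alpha_0\pm\delta$, the leading term is locally optimal up to absolute constants at every scenario distribution with $0.1\le P^*\le0.9$ (Theorem 5.2).
* Procedures that do not match decisions across scenarios can lose a factor of order $k$ (Corollary 5.3).
* Without a gap, a bound on the summed densities near the threshold still keeps $k$ out of the leading term of the upper bound (Theorem 6.1).

Thus the observation of Wang et al. (2023) can be taken further: an optimal procedure need not even classify the scenarios it samples.

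Several tools are borrowed. We remove bias by randomized truncation (McLeish, 2011; Rhee & Glynn, 2015). We learn sampling weights with a logarithmic barrier, as in online learning (Foster et al., 2016), and analyze them by leaving one observation out, as in Koren & Levy (2015). The cost of learning an allocation has been studied for stratified sampling by Carpentier & Munos (2012). Our reduction from adaptive procedures to one scenario at a time follows Lee & Valiant (2021).

Section 2 sets out the model. Section 3 constructs the procedure, and Section 4 analyzes it. Section 5 proves the lower bounds. Section 6 removes the gap, Section 7 gives examples, and Section 8 concludes.

## 2. Problem formulation

Scenarios $\omega_1,\omega_2,\dots$ are independent draws from an arbitrary distribution. A replication of $(\omega_i,x_j)$ has mean $Y(x_j;\omega_i)$ and variance at most $\sigma^2$, where $\sigma$ is known. Given the scenarios, replications are independent, and those of the same pair are identically distributed. An *instance* consists of the scenario distribution and these output distributions.

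A *procedure* repeatedly chooses a pair $(i,j)$, observes a replication, and eventually returns an estimate $\hat P^*$. It may randomize, revisit scenarios, and use all earlier outputs. Drawing scenarios is free, but the procedure learns about them only through replications.

Write $\Delta_j(\omega)=Y(x_j;\omega)-\alpha_0$. Fix $\delta\in(0,\sigma]$ and let

$$S(\omega)=\{j:\Delta_j(\omega)\ge\delta\}.$$

A scenario is *positive* if $S\neq\emptyset$, *negative* if $\max_j\Delta_j\le0$, and *ambiguous* otherwise. Let $\zeta$ be the probability of an ambiguous scenario. The gap condition is $\zeta=0$. It concerns only the optimal value, so decisions may be tied or lie exactly at the threshold.

We measure cost in *units* of $\sigma^2/\delta^2$ replications. A procedure has *budget* $B$ if its expected cost is at most $B$ units on every instance. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

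For a probability vector $\lambda$ on $\{1,\dots,k\}$, put $\lambda(S)=\sum_{j\in S}\lambda_j$. The *effective number of decisions* is

$$\kappa=\min_\lambda E\Big[\frac{1}{\lambda(S)};\ S\ne\emptyset\Big].\tag{2}$$

The objective is convex and lower semicontinuous, so the minimum is attained. We have $P^*-\zeta\le\kappa\le k$. If decisions are drawn from $\lambda$, then $1/\lambda(S)$ is the mean number of draws needed to find a member of $S$. Negative scenarios, in which such a search would never end, contribute nothing to (2).

Our bounds use the function

$$\psi(K)=\min\Big\{\frac kB,\ \frac KB+\sqrt K\Big(\frac kB\Big)^{3/2}\Big\}.\tag{3}$$

## 3. A budget allocation procedure that pools scenarios

Suppose first that membership in $S$ can be checked exactly. Draw one decision from $\lambda$. If it is not in $S$, return zero. Otherwise, return the number of further draws needed to hit $S$ again. When $\lambda(S)>0$, the result has mean one and second moment at most $2/\lambda(S)$. When $S$ is empty, it is zero. On average, at most two decisions are drawn.

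Two difficulties remain: membership is observed with noise, and good weights are unknown. We must resolve both without losing logarithmic factors.

### 3.1. Testing a decision

For $0<u\le\sigma$ and $0<\eta\le1/2$, a *$(u,\eta)$-estimate* of $\Delta_j$ is formed as follows. Take the least odd number of fresh batches that is at least $8\log(1/\eta)$, each of size $\lceil4\sigma^2/u^2\rceil$. Subtract $\alpha_0$ from the median of the batch means. Call the estimate *accurate* if its absolute error is less than $u$. By the inequalities of Chebyshev and Hoeffding, it is inaccurate with probability at most $\eta$. It uses at most $C(\sigma/u)^2\log(1/\eta)$ replications.

A *test* of decision $j$ has stages $d=1,2,\dots$. Stage $d$ takes a $(u_d,16^{-d})$-estimate, where $u_d=\delta/(8d(d+1))$. The stage is passed if the estimate exceeds $\delta/(4d)$. The *lifetime* $H\in\{0,1,\dots,\infty\}$ is the number of stages passed before the first failure. Running the test *to depth $r$* means stopping at the first failure or after stage $r$. This reveals whether $H\ge r$.

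A *trial* with weights $\lambda$ draws a decision from $\lambda$ and tests it with fresh replications. Write

$$p_j(\omega)=P\{H=\infty\mid\omega,\text{ decision }j\},\qquad q_\lambda(\omega)=\sum_j\lambda_jp_j(\omega).$$

### 3.2. The estimator for one scenario

Let $H_0,H_1,\dots$ be the lifetimes of independent trials on one scenario. Fix an integer $\tau\ge1$. For $\ell\ge1$, define

$$r_\ell(t)=\ell+\lceil\log_2t\rceil,\qquad N_\ell=\min\{t\ge1:H_t\ge r_\ell(t)\},$$

$$Z_\ell=\sum_{t=1}^{\tau}\mathbb I\{H_0\ge r_\ell(t),\ N_\ell\ge t\}.\tag{4}$$

To compute $Z_\ell$, proceed through $t=1,\dots,\tau$. At step $t$, extend trial $0$ to depth $r_\ell(t)$, and stop if it fails. Otherwise add one to the count, run trial $t$ to that depth, and stop if it survives.

Put $Z_0=0$. Draw an independent $G$ with $P\{G=\ell\}=2^{-\ell}$ for $\ell\ge1$, and return

$$X=2^G(Z_G-Z_{G-1}),\tag{5}$$

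where both terms use the same trials.

### 3.3. Learning the weights

Call a probability vector *spread* if all its entries are at least $1/(2k)$. A *scan* with spread weights $v$ draws a new scenario and returns a vector $a\in[0,\infty)^k$ in two steps.

1. Run trials with weights $v$ to find $N_1$. If $N_1>8k$, stop after $8k$ trials and return $a=0$.
2. Otherwise, run 800 new tests of each decision to depth $r_1(N_1)$. Let $a_j$ be $1/N_1$ plus the fraction of the tests of decision $j$ that survive.

Define $\phi(\lambda,a)=1/\langle\lambda,a\rangle$ for $a\ne0$, and $\phi(\lambda,0)=0$. The *fit* to vectors $a_1,\dots,a_n$ is the probability vector that minimizes

$$\log\sum_{i=1}^n\phi(\lambda,a_i)-\frac1k\sum_{j=1}^k\log\lambda_j.\tag{6}$$

If there is no nonzero $a_i$, the fit is uniform. Sums of log-convex functions are log-convex, so (6) is strictly convex. It also diverges at the boundary of the simplex. Hence the fit is unique and has positive entries.

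**Algorithm 1 (pooled allocation).**

**INPUT:** $k$, $\sigma$, $\delta$, $\alpha_0$, and a budget $B\ge k$. Let $c_0$ be a sufficiently small absolute constant.

**INITIALIZE:** Let $v_0$ be uniform and $\tau=\lceil k(B/k)^{1/4}\rceil$. Let $\rho\ge0$ be the largest integer with $2^{\rho+1}-2\le c_0B/k$.

**LOOP:** For $r=1,\dots,\rho$:

1. Make $2^r$ scans with weights $v_{r-1}$ and compute their fit $\hat\lambda$.
2. Set $v_r=(v_{r-1}+\hat\lambda)/2$.

**OUTPUT:** Compute (5) with weights $v_\rho$ on $\lfloor c_0B\rfloor$ new scenarios and return the average. Return zero if $\lfloor c_0B\rfloor=0$.

## 4. Analysis of the algorithm

We analyze the test, the estimator and the fit in turn, and then combine them.

**Lemma 4.1.** *For every scenario and decision:*

1. *$P\{d\le H<\infty\}\le2\cdot16^{-d}$ for every integer $d\ge0$.*
2. *$p_j=0$ if $\Delta_j\le0$, and $p_j\ge14/15$ if $\Delta_j\ge\delta/2$.*
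3. *Running the test to depth $r$ costs at most $Cr^6$ units, and at most $C(1+p_jr^6)$ units in expectation.*

**Proof 4.1.** The thresholds of stages $d$ and $d+1$ differ by $2u_d$. If $H=d\ge1$, the estimates at those stages differ by more than $u_d+u_{d+1}$, so one of them is inaccurate. Thus $P\{H=d\}\le16^{-d}+16^{-d-1}$. Summing proves the first claim, which is trivial for $d=0$.

If $\Delta_j\le0$, an accurate estimate fails its stage, so $p_j\le16^{-d}$ for every $d$. If $\Delta_j\ge\delta/2$, an accurate estimate passes, so $1-p_j\le\sum_{d\ge1}16^{-d}=1/15$.

Stage $d$ costs at most $Cd^5$ units and is reached with probability at most $p_j+2\cdot16^{1-d}$. This proves the last claim. □

The first claim holds however close a decision is to the threshold. This uniformity allows us to estimate a function of the unobservable events $\{H=\infty\}$ without bias.

**Lemma 4.2.** *Fix a scenario and weights $\lambda$, and write $q=q_\lambda(\omega)$. Then*

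$$E[X]=1-(1-q)^\tau,\qquad E[X^2]\le C\big(1+\min\{\tau,\ q\tau^2,\ 2/q\}\big).\tag{7}$$

*In expectation, computing $X$ uses at most three trials and $C$ units.*

**Proof 4.2.** Let $N=\min\{t\ge1:H_t=\infty\}$, so that $N_\ell\le N$. Put $Z=\mathbb I\{H_0=\infty\}\min(N,\tau)$. Since $N$ is geometric with parameter $q$ and independent of $H_0$,

$$E[Z]=1-(1-q)^\tau,\qquad w:=E[Z^2]\le\min\{\tau,\ q\tau^2,\ 2/q\}.$$

By Lemma 4.1,

$$P\{N_\ell<N\}\le\sum_{t\ge1}2\cdot16^{-\ell}t^{-4}\le2.2\cdot16^{-\ell}.\tag{8}$$

Suppose $H_0=d<\infty$. Then $Z=0$ and $Z_\ell\le2^{d-\ell}\,\mathbb I\{d\ge\ell\}$. These outcomes contribute at most $\sum_{d\ge\ell}4^{d-\ell}\cdot2\cdot16^{-d}\le3\cdot16^{-\ell}$ to $E[(Z_\ell-Z)^2]$.

Suppose $H_0=\infty$. Then $Z_\ell=Z$ unless $N_\ell<N$, in which case $0\le Z-Z_\ell\le\min(N-N_\ell,\tau)$. The event $\{N_\ell<N\}$ is determined by the lifetimes up to the stopping time $N_\ell$. Given this event, $N-N_\ell$ therefore has the law of $N$. By (8), the contribution is at most $2.2\cdot16^{-\ell}w$. Consequently,

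$$E[(Z_\ell-Z)^2]\le3\cdot16^{-\ell}(1+w).$$

It follows that $E[X]=\sum_\ell E[Z_\ell-Z_{\ell-1}]=E[Z]$ and

$$E[X^2]=\sum_\ell2^\ell E[(Z_\ell-Z_{\ell-1})^2]\le C(1+w).$$

For the cost, note that for $1\le t\le\tau$,

$$P\{Z_\ell\ge t\}=P\{H_0\ge r_\ell(t)\}\,P\{N_\ell\ge t\}=P\{N_\ell=t\}.$$

In particular, $E[Z_\ell]\le1$. Trial $t\ge1$ is run only on $\{Z_\ell\ge t\}$, which is independent of that trial. Since $r_\ell(t)^6\le C\ell^6t$, these trials have total expected cost at most

$$C\sum_tP\{N_\ell=t\}(1+q\ell^6t)\le C\ell^6.$$

Here we used $E[N_\ell]\le E[N]=1/q$ when $q>0$. Trial $0$ reaches depth at most $r_\ell(Z_\ell+1)$, so its expected cost is at most $C\ell^6E[Z_\ell+1]\le C\ell^6$. Averaging over $G$ gives a constant. The expected number of trials is at most $1+E[Z_G]+E[Z_{G-1}]\le3$. □

The next lemma is the source of the exponent $3/2$ in (3). Let $\bar\phi(a)$ be the maximum of $\phi(\lambda,a)$ over spread vectors $\lambda$.

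**Lemma 4.3.** *Let $a$ be a random vector in $[0,\infty)^k$, let $\mathcal E$ be an event, and let $\mu$ be a probability vector. Suppose that outside $\mathcal E$, either $a=0$ or $\max_ja_j\ge1/2$. Suppose also that*

$$E[\phi(\mu,a);\mathcal E^c]\le K,\qquad E[\bar\phi(a);\mathcal E]\le\Lambda.$$

*Let $\hat\lambda$ be the fit to $n\ge0$ independent copies of $a$, all independent of $a$. Then $\hat\lambda$ is spread and*

$$E[\phi(\hat\lambda,a)]\le8K+5\Lambda+6k\sqrt{K/(n+1)}.$$

**Proof 4.3.** Take $n+1$ independent copies $(a_i,\mathcal E_i)$, and let $I=\{i:a_i\ne0\}$. All the sums to be bounded vanish if $I$ is empty, so suppose it is not. Let $\lambda$ be the fit to all the copies. For $i\in I$, put

$$z_i=\langle\lambda,a_i\rangle,\qquad R=\sum_{l\in I}\frac1{z_l},\qquad y_i=\frac1{2Rz_i^2}.$$

The optimality conditions for (6) are

$$\sum_{i\in I}\frac{a_{ij}}{Rz_i^2}+\frac1{k\lambda_j}=2\qquad(j=1,\dots,k).\tag{9}$$

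The value $2$ of the multiplier follows on multiplying by $\lambda_j$ and summing. Equation (9) shows that every fit is spread. It also gives $\sum_iy_i\langle\pi,a_i\rangle\le1$ for every probability vector $\pi$. By Cauchy–Schwarz,

$$\Big(\sum_{i\in I'}\sqrt{y_i}\Big)^2\le\sum_{i\in I'}\phi(\pi,a_i)\qquad\text{for every }I'\subseteq I.\tag{10}$$

First take $I'=I$, and let $\pi$ be the average of $\mu$ and the uniform vector. The left side of (10) equals $R/2$. Since $\pi$ is spread and $\pi\ge\mu/2$,

$$E[R]\le2(n+1)(2K+\Lambda).\tag{11}$$

Next let $I_0$ consist of those $i\in I$ for which $\mathcal E_i$ does not occur. For these indices, (9) gives $y_i\le2$, so $y_i\le\sqrt{2y_i}$. Taking $\pi=\mu$ in (10) yields

$$E\sum_{i\in I_0}y_i\le\sqrt{2(n+1)K}.\tag{12}$$

Now fix $i\in I$. Let $\lambda'$ be the fit without $a_i$, and put $z_l'=\langle\lambda',a_l\rangle$. We claim that

$$\frac1{z_i'}\le\frac2{z_i}+4ky_i.\tag{13}$$

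If $I=\{i\}$, then $\lambda'$ is uniform and $1/z_i'\le k/z_i=2ky_i$. Otherwise, define

$$R'=\sum_{l\in I\setminus\{i\}}\frac1{z_l},\qquad R''=\sum_{l\in I\setminus\{i\}}\frac1{z_l'},\qquad \chi=\sum_j\frac{(\lambda_j-\lambda_j')^2}{\lambda_j\lambda_j'}.$$

Multiply (9) by $\lambda_j'$, multiply the corresponding condition for $\lambda'$ by $\lambda_j$, and sum both over $j$. Adding the results and applying Cauchy–Schwarz gives

$$\begin{aligned}
\frac\chi k&=2-\sum_{l\in I}\frac{z_l'}{Rz_l^2}-\sum_{l\in I\setminus\{i\}}\frac{z_l}{R''(z_l')^2}\\
&\le2-\frac{(R')^2}{RR''}-\frac{R''}{R'}\le2-2\sqrt{R'/R}\le\frac2{Rz_i}.
\end{aligned}$$

Another application of Cauchy–Schwarz gives

$$(z_i-z_i')^2\le\chi\sum_ja_{ij}^2\lambda_j\lambda_j'\le\chi z_iz_i'.$$

Hence $z_i/z_i'\le2+\chi$, which proves (13).

By exchangeability, $(n+1)E[\phi(\hat\lambda,a)]$ is the expected sum over $i$ of $\phi$ evaluated at $a_i$ and the fit without $a_i$. Bound the terms in $I_0$ by (13), and the other nonzero terms by $\bar\phi(a_i)$. The result follows from (11) and (12). □

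A scan tests each decision only a constant number of times, so it sometimes overlooks an important decision. The term $1/N_1$ limits the resulting loss to what the current weights already achieve. To make this precise, define

$$V(v)=E[1/q_v(\omega);\ S\ne\emptyset].$$

For spread $v$, Lemma 4.1 gives $q_v\ge1/(4k)$ on positive scenarios, so $V(v)\le4k$.

**Lemma 4.4.** *A scan with spread weights $v$ costs at most $Ck$ units in expectation. If $\hat\lambda$ is the fit to $n\ge1$ such scans, then*

$$E\Big[V\Big(\frac{v+\hat\lambda}2\Big)\Big]\le\frac12V(v)+C\Big(1+\kappa+k\zeta+k\sqrt{\kappa/n}\Big).$$

**Proof 4.4.** Condition on the scenario and write $q=q_v$. We have $qE[\min(N_1,8k)]\le1$. By Lemma 4.1, the first step of the scan has expected cost at most

$$C\sum_{t\le8k}P\{N_1\ge t\}(1+qt)\le Ck.$$

Since $\sum_jp_j\le2kq$, the second step has expected cost at most $Ck(1+qN_1)$ given $N_1\le8k$. This proves the cost bound.

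Consider a positive scenario. By (8) and $q\ge1/(4k)$,

$$P\Big\{\frac1{5q}\le N_1\le8k\Big\}\ge1-\frac15-\frac{2.2}{16}-e^{-2}>\frac12.$$

Given $N_1\le8k$, Lemma 4.1 shows that the mean of $a_j$ is at most $p_j+2/N_1$. On the displayed event, the conditional mean of $\langle\lambda,a\rangle$ is thus at most $q_\lambda+10q_v\le20q_{(v+\lambda)/2}$, for any fixed $\lambda$. Jensen's inequality and averaging over positive scenarios give

$$V\Big(\frac{v+\lambda}2\Big)\le40\,E[\phi(\lambda,a)].\tag{14}$$

We now apply Lemma 4.3 with a minimizer $\mu$ of (2). Regard the tests of the second step as generated in advance, independently of $N_1$ given the scenario. Let $f_j$ be the fraction of the 800 tests of decision $j$ with infinite lifetime, and put

$$\mathcal E=\{S=\emptyset\}\cup\Big\{\sum_{j\in S}\mu_jf_j<\mu(S)/2\Big\}.$$

Outside $\mathcal E$, either $a=0$, or both $\langle\mu,a\rangle\ge\mu(S)/2$ and $\max_ja_j\ge1/2$. We may therefore take $K=2\kappa$.

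To find $\Lambda$, note that $\bar\phi(a)\le N_1\mathbb I\{N_1\le8k\}$, and consider the three types of scenario.

* On a positive scenario, $\sum_{j\in S}\mu_jf_j$ has mean at least $14\mu(S)/15$ and variance at most $\mu(S)^2/3200$. Chebyshev's inequality gives $P\{\mathcal E\mid\omega\}\le1/400$. By independence, $E[\bar\phi(a);\mathcal E\mid\omega]\le1/(400q)$.
* On a negative scenario, $P\{N_1=t\}\le t^{-4}/8$, so $E[\bar\phi(a)\mid\omega]\le1$.
* On an ambiguous scenario, $\bar\phi(a)\le8k$.

Thus we may take $\Lambda=V(v)/400+1+8k\zeta$. Combining Lemma 4.3 with (14), the coefficient of $V(v)$ is $40\cdot5/400=1/2$. □

We can now bound the error of the whole procedure.

**Theorem 4.5.** *For $B\ge k$, Algorithm 1 has budget $B$, and on every instance*

$$E[(\hat P^*-P^*)^2]\le C\big(\zeta^2+\psi(\max\{\kappa,1\})\big).$$

**Proof 4.5.** There are at most $c_0B/k$ scans and $c_0B$ evaluations of $X$. By Lemmas 4.2 and 4.4, the expected cost is at most $Cc_0B$, which is at most $B$ for small $c_0$. If $\lfloor c_0B\rfloor=0$, then $\psi(1)\ge1/B>c_0$ and the error bound is trivial. Assume otherwise.

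Put $K=\max\{\kappa,1\}$ and $z=k/B\le1$. Every $v_r$ is spread. Iterating Lemma 4.4 with $n=2^r$ gives

$$E[V(v_\rho)]\le4k2^{-\rho}+C\big(K+k\zeta+k\sqrt K\,2^{-\rho/2}\big).$$

Since $2^{-\rho}\le4z/c_0$, we obtain

$$E[V(v_\rho)]\le C\min\big\{k,\ K+k\zeta+k\sqrt{Kz}\big\}.\tag{15}$$

Condition on $v_\rho$. On negative scenarios $q_{v_\rho}=0$, and on positive scenarios $q_{v_\rho}\ge1/(4k)$. By (7), the absolute bias of $X$ is at most $\zeta+e^{-\tau/(4k)}$, and its second moment is at most $C(1+V(v_\rho)+\zeta\tau)$. Therefore

$$E[(\hat P^*-P^*)^2]\le2\zeta^2+2e^{-\tau/(2k)}+\frac CB\big(1+E[V(v_\rho)]+\zeta\tau\big).$$

The choice of $\tau$ gives $e^{-\tau/(2k)}\le Cz^{3/2}$ and

$$\frac{k\zeta}B\le\frac{\tau\zeta}B\le2\zeta z^{3/4}\le\zeta^2+z^{3/2}.$$

Since $z^{3/2}\le\psi(K)$, substitution of (15) completes the proof. □

## 5. Lower bounds

Let $D$ be a distribution on subsets of $\{1,\dots,k\}$. The *two-level instance* $D$ draws $S$ from $D$ and sets $\Delta_j=\delta$ for $j\in S$ and $\Delta_j=-\delta$ otherwise. Its outputs are normal with variance $\sigma^2$. It has $\zeta=0$ and $P^*=1-D(\emptyset)$.

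We use three standard facts about the Kullback–Leibler divergence.

* For an adaptive sampling rule, the divergence between the laws of its record is the sum over sources of the expected sample count, under the first law, times the divergence per sample (see Kaufmann, Cappé, & Garivier, 2016). Changing a normal mean by $2\delta$ gives divergence $2$ per unit of cost.
* We have $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$ and $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$ (Tsybakov, 2009).
* If two targets differ by $s$, the two mean squared errors sum to at least $s^2(1-\mathrm{TV})/2$. Thus, if the divergence is at most $1/2$, one of them is at least $s^2/8$.

The first lemma moves probability from nonempty sets to the empty set and bounds the information this change provides.

**Lemma 5.1.** *Suppose $\beta=D(\emptyset)>0$. Let $h$ map subsets to $[0,1/2]$, with $h(\emptyset)=0$. Define $D'(S)=(1-h(S))D(S)$ for $S\ne\emptyset$, and $D'(\emptyset)=\beta+E_D[h]$. For every procedure with budget $B$, the laws $P'$ and $P$ of its record under $D'$ and $D$ satisfy*

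$$\mathrm{KL}(P'\|P)\le\frac{4B}{\beta^2}\max_jE_D[h^2;\ j\in S].$$

**Proof 5.1.** First consider a sequential rule acting on one scenario. Let $Q_S$ be the density of its record when the set is $S$. Let $b_j$ be its expected cost on decision $j$ when $S=\emptyset$. Put $Q=\sum_SD(S)Q_S$ and $Q'=\sum_SD'(S)Q_S$. Then

$$Q-Q'=\sum_{S\ne\emptyset}D(S)h(S)(Q_S-Q_\emptyset),\qquad\sum_{S\ne\emptyset}D(S)(Q_S+Q_\emptyset)\le\frac Q\beta.$$

Also,

$$\int\frac{(Q_S-Q_\emptyset)^2}{Q_S+Q_\emptyset}\le2\int\big(\sqrt{Q_S}-\sqrt{Q_\emptyset}\big)^2\le2\,\mathrm{KL}(Q_\emptyset\|Q_S)=4\sum_{j\in S}b_j.$$

Cauchy–Schwarz now gives

$$\mathrm{KL}(Q'\|Q)\le\int\frac{(Q-Q')^2}Q\le\frac4\beta\sum_jb_j\,E_D[h^2;\ j\in S].\tag{16}$$

The expected cost of the rule under $D'$ is at least $\beta\sum_jb_j$. Hence the asserted inequality holds for this rule, with that cost in place of $B$.

For a general procedure, $dP'/dP=\prod_iL_i$, where $L_i$ is the ratio of the two mixture likelihoods of the outputs from scenario $i$. We have $L_i\in[1/2,1/\beta]$, and $L_i=1$ for unused scenarios. The expected number of scenarios used is finite, so $\mathrm{KL}(P'\|P)=\sum_iE'[\log L_i]$.

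Fix $i$. Condition on the procedure's random seed and on the sets and potential outputs of all other scenarios. The procedure becomes a rule acting on scenario $i$ alone, and the conditional mean of $\log L_i$ is the divergence in (16). Taking expectations and summing over $i$ proves the lemma. □

The optimality conditions of (2) supply a perturbation that shifts $P^*$ by a large amount while providing little information.

**Theorem 5.2.** *Let $D$ be any two-level instance with $0<P^*<1$ and effective number $\kappa$, and let $B\ge k^2/\kappa$. There is a two-level instance $D'$ with effective number at most $\kappa$ and $\mathrm{TV}(D,D')\le\sqrt{\kappa/B}$ such that every procedure with budget $B$ has mean squared error at least*

$$\frac{(1-P^*)^2\,\kappa}{256\,B}$$

*on $D$ or on $D'$.*

**Proof 5.2.** Let $\mu$ minimize (2). Differentiating from $\mu$ toward the $j$th vertex of the simplex gives $E_D[\mu(S)^{-2};\,j\in S]\le\kappa$. Set $g(S)=1/(\sqrt\kappa\,\mu(S))$ on the nonempty sets in the support of $D$, and $g=0$ elsewhere. Then

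$$E_D[g]=\sqrt\kappa,\qquad\max_jE_D[g^2;\ j\in S]\le1,\qquad E_D[g^2]\le k.$$

Apply Lemma 5.1 with $h=\min\{tg,1/2\}$ and $t=(1-P^*)/\sqrt{8B}$. The divergence is at most $1/2$.

The targets differ by $s=E_D[h]=\mathrm{TV}(D,D')$. Since $(u-1/2)_+\le u^2/2$ and $t\le\sqrt\kappa/k$,

$$t\sqrt\kappa\ \ge\ s\ \ge\ t\sqrt\kappa-t^2k/2\ \ge\ t\sqrt\kappa/2.$$

The bound $s^2/8$ gives the asserted error. Moving probability to the empty set cannot increase (2). □

If $0.1\le P^*\le0.9$ and $B\ge k^3/\kappa$, Theorem 4.5 gives error at most $C\kappa/B$ on both $D$ and $D'$. In its larger error over the pair, Algorithm 1 is then within an absolute constant of a procedure told both distributions in advance.

Call a procedure *label-blind* if the joint law of its output and cost does not change when the decisions are permuted separately within each scenario. Equal allocation is label-blind. So is OCBA-2S, applied to sampled scenarios with random tie-breaking, because its scores use only statistics from within each scenario and treat the decisions symmetrically.

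**Corollary 5.3.** *Let $D$ be a two-level instance with $0<P^*<1$. Put $\tilde\kappa=kE_D[1/|S|;\,S\ne\emptyset]$, and let $B\ge k^2/\tilde\kappa$. There is a two-level instance $D'$, with effective number no larger than that of $D$, such that every label-blind procedure with budget $B$ has mean squared error at least $(1-P^*)^2\tilde\kappa/(256B)$ on $D$ or on $D'$.*

**Proof 5.3.** Let $\tilde D$ be the law of $S$ after a uniform random permutation. By convexity and symmetry, uniform weights minimize (2) for $\tilde D$, with value $\tilde\kappa$. The function $h$ in Proof 5.2 then depends only on $|S|$. Use it to perturb $D$ into $D'$. The symmetrization of $D'$ is the corresponding perturbation of $\tilde D$. A label-blind procedure has the same error on an instance and on its symmetrization, so Theorem 5.2 applies. □

It remains to show that the cost of learning in (3) is necessary. We hide an unknown number of decisions, each of which succeeds too rarely to be detected reliably.

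**Lemma 5.4.** *Let $1\le K\le k\le B$ and $n=B/k$. Every procedure with budget $B$ has mean squared error at least $c\min\{\sqrt{Kn},\,n,\,k\}/n^2$ on some two-level instance with $\kappa\le K$.*

**Proof 5.4.** Put

$$x=\min\{\sqrt{Kn},n,k\}\ge1,\qquad\theta=\frac1{8n},\qquad m=\frac x{200},\qquad\pi=\frac mk.$$

Let $\xi_1,\dots,\xi_k$ be independent Bernoulli variables with mean $\pi$, and let $M=\sum_j\xi_j$. Given $\xi$, let each $j$ belong to $S$ independently with probability $\theta\xi_j$. Then $P^*=f(M)$, where $f(u)=1-(1-\theta)^u$. Uniform weights on the decisions with $\xi_j=1$ give $\kappa\le M^2\theta$. In particular, $\kappa\le K$ when $M\le x$.

The likelihood of the record factors over decisions, so the $\xi_j$ remain independent given the record. Let $P_{j0}$ and $P_{j1}$ be the laws of the record given $\xi_j=0$ and $\xi_j=1$. Bayes' formula gives

$$\begin{aligned}
E[\mathrm{Var}(\xi_j\mid\text{record})]&=\pi(1-\pi)\int\frac{dP_{j0}\,dP_{j1}}{(1-\pi)\,dP_{j0}+\pi\,dP_{j1}}\\
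&\ge\pi(1-\pi)\big(1-\mathrm{TV}(P_{j0},P_{j1})\big).
\end{aligned}\tag{17}$$

Let $b_j$ be the expected cost spent on decision $j$ under $P_{j0}$. Then $\sum_jb_j\le B/(1-\pi)\le2B$. The law $P_{j1}$ is a mixture over the set of scenarios in which $j\in S$, and each scenario belongs to that set with probability $\theta$. Convexity of the divergence in its second argument gives $\mathrm{KL}(P_{j0}\|P_{j1})\le2\theta b_j$. Hence

$$\frac1k\sum_j\mathrm{TV}(P_{j0},P_{j1})\le\sqrt{2\theta n}=\frac12.$$

Summing (17) shows that every estimator $\hat M$ satisfies $E[(\hat M-M)^2]\ge m/4$.

Next we bound the contribution of $M>x$. We have $P\{M=l+1\}\le m^{l+1}/(l+1)!$. Also, $l+1>x$ implies $l\ge\max\{1,x/2\}$, and then $m^l/l!\le(e/100)^l$. Therefore

$$E[M^2;\ M>x]\le m\sum_{l\ge1}(l+1)(e/100)^l\le m/8.$$

Given $\hat P^*$, project it onto $[0,f(x)]$ and apply $f^{-1}$ to obtain $\hat M\in[0,x]$. On $[0,x]$ we have $f'\ge\theta(1-\theta x)\ge\theta/2$. Thus $|\hat M-M|\le2|\hat P^*-P^*|/\theta$ when $M\le x$, while $|\hat M-M|\le M$ otherwise. It follows that

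$$\frac m4\le\frac4{\theta^2}\max_{\xi:\,M\le x}E_\xi[(\hat P^*-P^*)^2]+\frac m8.$$

The maximum is at least $m\theta^2/32$, as required. □

Together, the upper and lower bounds give the main result.

**Theorem 5.5.** *Let $1\le K\le k\le B$. Over instances with $\zeta=0$ and $\kappa\le K$, the minimax mean squared error of procedures with budget $B$ lies between $c\psi(K)$ and $C\psi(K)$. Algorithm 1 attains the upper bound simultaneously for all $K$.*

*Consequently, for $\varepsilon$ below an absolute constant, the least expected number of replications that guarantees root mean squared error $\varepsilon$ on this class is, up to absolute constants,*

$$\frac{\sigma^2}{\delta^2}\min\Big\{\frac k{\varepsilon^2},\ \frac K{\varepsilon^2}+\frac{kK^{1/3}}{\varepsilon^{4/3}}\Big\}.\tag{18}$$

**Proof 5.5.** The upper bound is Theorem 4.5. For the lower bound, let $r=\lfloor K\rfloor$. Let $D$ give probability $1/2$ to the empty set and $1/(2r)$ to each of $r$ singletons, so that $\kappa=r/2$. Apply Lemma 5.1 with $h=\sqrt{r/(16B)}$ on nonempty sets. The divergence is at most $1/2$, and the targets differ by $h/2$. The minimax error is therefore at least $r/(512B)\ge cK/B$.

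Put $n=B/k$. If $k\le\sqrt{Kn}$, then $\sqrt K\,n^{-3/2}\le K/B$, so this bound is already at least $c\psi(K)$. Otherwise, Lemma 5.4 gives the further bound $c\min\{\sqrt K\,n^{-3/2},\,n^{-1}\}$. The larger of the two bounds is at least $c\psi(K)$.

At $B=k$ the minimax error is at least $c$, so budgets below $k$ cannot achieve a small $\varepsilon$. Solving $\psi(K)\asymp\varepsilon^2$ for $B$ gives (18). □

## 6. Scenario distributions without a gap

When performance varies continuously with the scenario, $\zeta$ is typically positive for every $\delta$. Decreasing $\delta$ would multiply the entire cost by $\delta^{-2}$. We show that decisions near the threshold can instead be handled at an additive cost.

Set $\delta=\sigma$, so that the budget $B$ counts replications. Let $S_0=\{j:\Delta_j>0\}$, and define $\kappa_0$ by (2) with $S_0$ in place of $S$. Assume that, for a known $F\ge1$,

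$$\sum_{j=1}^kP\{|\Delta_j|<u\sigma\}\le Fu\qquad(0<u\le1).\tag{19}$$

**Theorem 6.1.** *Let $B\ge\max\{k,4\}$ and $L=\lceil\log_2B\rceil$. There is a procedure that, on every instance satisfying (19), uses at most $B$ replications in expectation and has*

$$E[(\hat P^*-P^*)^2]\le C\Big[\frac{\kappa_0+F^2L^3}B+\sqrt{\kappa_0L}\,\Big(\frac kB\Big)^{3/2}\Big].$$

**Proof 6.1.** *Sign tests.* A sign test of order $o\in\{0,\dots,L\}$ takes a $(2^{-m}\sigma/4,B^{-4})$-estimate at each step $m=0,\dots,o$. It stops at the first estimate whose absolute value exceeds $2^{-m}\sigma/2$, and accepts if that estimate is positive. In every other case it rejects.

With probability at least $1-B^{-3}$, all its estimates are accurate. In that case it rejects if $\Delta_j\le0$, accepts if $\Delta_j\ge2^{-o}\sigma$, and reaches step $m\ge1$ only if $|\Delta_j|<2^{1-m}\sigma$. Step $m$ costs at most $C4^mL$. Inaccurate runs therefore contribute at most $C$ to its expected cost.

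*Weights.* On each of $\lfloor c_0B/(kL)\rfloor$ scenarios, apply a sign test of order $o=\max\{0,\lceil\log_2(k/F)\rceil\}$ to every decision. By (19), the expected cost per scenario is at most $CkL$. Let $a$ be the indicator vector of the accepted decisions, and let $\lambda$ be the fit to these vectors.

The event $\mathcal E$ that the accepted set differs from $S_0$ has probability at most $F2^{-o}+kB^{-3}\le2F^2/k$. Every indicator vector has $\bar\phi\le2k$. Apply Lemma 4.3 with $K=\kappa_0$ and $\Lambda=4F^2$. Replacing $a$ by the indicator of $S_0$ adds at most $4F^2$, so

$$E[1/\lambda(S_0);\ S_0\ne\emptyset]\le C\big(\kappa_0+F^2+k\sqrt{\kappa_0kL/B}\big).\tag{20}$$

*Modified trials.* Put $b=1/(FL^2)$. After a trial draws decision $j$, draw $U$ uniformly on $(0,1)$. If $U\le b/\lambda_j$, perform these two steps.

1. For $d=1,\dots,L$, take a $(\sigma/4,16^{-d})$-estimate. Abandon both steps as soon as an estimate has absolute value above $3\sigma/4$.
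2. Run a sign test of the largest order $o\le L$ with $U\le b2^{-o}/\lambda_j$.

If a sign test is run and accepts, declare $H=\infty$. Otherwise, let $H$ be the lifetime of an ordinary test. The probability of drawing decision $j$ with order at least $m$ is $\min\{\lambda_j,b2^{-m}\}$.

If $|\Delta_j|\ge\sigma$, the first step has expected cost at most $C$ and is completed with probability at most $16^{-L}\le B^{-4}$. For other decisions it costs at most $CL^2$. By (19), the added cost per trial, averaged over scenarios, is at most

$$C+CbFL^2+C\sum_{m=1}^Lb2^{-m}\cdot F2^{1-m}\cdot4^mL\le C.$$

The first claim of Lemma 4.1 holds for modified trials. So does the third, apart from this added cost. Hence (7) holds with $q=P\{H=\infty\mid\omega\}$. At most three trials are started on average in every scenario, and whether a trial is started is independent of that trial given the scenario. Thus $X$ has expected cost at most $C$. Take $\tau=\lceil B\rceil$ and average $\lfloor c_0B\rfloor$ copies of $X$. The budget is met for small $c_0$, and the case of no copies is trivial as before.

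*Error.* Condition on $\lambda$. When $S_0\ne\emptyset$, put $\gamma=\min_{j\in S_0}\Delta_j/\sigma$.

A decision with $\Delta_j\ge\sigma/2$ contributes at least $\lambda_j/2$ to $q$. A decision with $2^{-L}\sigma\le\Delta_j<\sigma/2$ completes the first step with probability at least $14/15$. Using the least $m$ with $2^{-m}\sigma\le\Delta_j$, it contributes at least $\frac12\min\{\lambda_j,b\Delta_j/(2\sigma)\}$. Therefore, when $\gamma\ge2^{-L}$,

$$\frac1q\le\frac2{\lambda(S_0)}+\frac{4\,\mathbb I\{\gamma<1\}}{b\gamma}.$$

Splitting into dyadic intervals, (19) gives $E[1/\gamma;\ 2^{-L}\le\gamma<1]\le2FL$. Thus

$$W:=E[1/q;\ S_0\ne\emptyset,\ \gamma\ge2^{-L}\mid\lambda]\le2E[1/\lambda(S_0);\ S_0\ne\emptyset\mid\lambda]+8F^2L^3.$$

Scenarios with $\gamma<2^{-L}$ have probability at most $F/B$. Scenarios with $S_0=\emptyset$ have $q\le B^{-3}$. On the remaining scenarios, $(1-q)^\tau\le1/(q\tau)$. By (7), the absolute bias of $X$ is at most $\min\{1,C(F+W)/B\}$, and its second moment is at most $C(F+W)$. The conditional mean squared error of the average is therefore at most $C(F+W)/B$. Taking expectations and using (20) proves the theorem. □

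## 7. Examples

### 7.1. One useful decision

Consider the two-level instance with $D(\{1\})=D(\emptyset)=1/2$. Here $\kappa=1/2$ and $\tilde\kappa=k/2$. Take $k=\lceil\varepsilon^{-2/3}\rceil$. Algorithm 1 reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ units, as if there were only one decision. By Corollary 5.3, a label-blind procedure needs order $\varepsilon^{-8/3}$ units to be accurate on this instance and its perturbation.

### 7.2. Many useful decisions

Suppose every positive scenario has exactly one successful decision, and write $\pi_j=P\{S=\{j\}\}$. Cauchy–Schwarz gives $\kappa=(\sum_j\sqrt{\pi_j})^2$, attained by $\lambda_j\propto\sqrt{\pi_j}$. If $\pi_j\propto j^{-3}$, then $\kappa$ is bounded uniformly in $k$, although every decision is indispensable in some scenario.

Overlap also reduces $\kappa$. If a fraction at least $f$ of the decisions belongs to $S$ in every positive scenario, uniform weights give $\kappa\le1/f$.

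### 7.3. A continuous benchmark

Consider a continuous version of the first test function of Wang et al. (2023). Let $Y(x_j;\omega)=\omega-(j-1)/5$, with $\omega$ uniform on $[0.45,0.55]$, noise variance $1/12$, and $\alpha_0\in(0.45,0.55)$. Only the first decision can exceed the threshold, so $\kappa_0=P^*$. The densities of the $\Delta_j$ sum to at most $10$, so (19) holds with $F=6$ for every $k$. Theorem 6.1 gives a cost of order $\varepsilon^{-2}+k\varepsilon^{-4/3}$, up to logarithmic factors.

## 8. Conclusions

We have determined, up to absolute constants, the minimax cost of two-stage probability estimation under a gap condition and a bound on the effective number of decisions. An optimal allocation first learns which decisions tend to succeed. It then visits many scenarios and examines very few decisions in each. When $\kappa$ is bounded, the full number of decisions multiplies $\varepsilon^{-4/3}$ rather than $\varepsilon^{-2}$, and this exponent cannot be improved.

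The results have several limits. The constants are large, and we make no claim about numerical performance at moderate budgets. Local optimality is proved for two-level instances with $P^*$ bounded away from zero and one. For rare events with $k=1$, the bound of Lee & Valiant (2021) for coins is sharper than ours. Theorem 6.1 is only an upper bound, and for $k=1$ it has one more logarithm than the result of Giles & Haji-Ali (2019), who assume higher moments.

On particular instances, the sizes of the $\Delta_j$, observed scenario features or common random numbers may reveal more about $S$ than our procedure uses. Identifying the corresponding effective number, and its analogue for value-at-risk and conditional value-at-risk, remains open.
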